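\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}

\newcommand{\av}[1]{\left\langle #1 \right\rangle}
\newcommand{\pf}{{\operatorname{p-f}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\allowdisplaybreaks

\begin{document}

\title{An Elementary Proof of Entropy Rate Convergence Bounds for Long Range Dependent Gaussian Processes with Regular Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The conditional entropy of a stationary process, given a past of growing length $n$, decreases to the entropy rate. Feutrill and Roughan stated that for Gaussian processes the gap is $O(1/n)$ under short range dependence, and $O((1-2H)^2\log(n)/n)$ under long range dependence with Hurst parameter $H$. What is needed to prove this?

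We show that both statements need a regularity hypothesis, and we prove them under the conditions on the cepstrum $(b_k)$ on which the original argument relies. If $\sum kb_k^2<\infty$ the gap is $o(1/n)$. If $kb_k\to H-1/2$ it is $O(1/n)$, with no logarithm. The proof combines Jensen's inequality with the factorisation of a positive trigonometric polynomial, and needs neither the strong Szeg\H{o} theorem nor orthogonal polynomials. For spectral densities comparable to $|\lambda|^{1-2H}$ on $[-\pi,\pi]$, with $1/2\le H<1$, it covers every process for which the stated bounds are true.
\end{abstract}

\section{Introduction}

The entropy rate measures the uncertainty left in an observation when the whole past is known. Only a finite past is ever available, and so we want to know the size of the gap
\[
\delta_n=h(X_n\mid X_{n-1},\ldots,X_1)-h(\chi)
\]
between the conditional entropy and the entropy rate $h(\chi)$. The question matters most for long range dependent (LRD) processes, which are used in hydrology, network traffic and economics (\emph{e.g.}, \cite{beran}), because their distant past remains informative.

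\cite{FR} studied this gap for Gaussian processes, building on \cite{li} and \cite{DX}. Their main result states that $\delta_n=O(1/n)$ for short range dependent (SRD) processes, and $\delta_n=O((1-2H)^2\log(n)/n)$ for LRD processes. They argue from the strong Szeg\H{o} theorem and the Fourier coefficients $b_k$ of the log spectral density. In the SRD case they use $\sum kb_k^2<\infty$. In the LRD case they use that $b_k$ behaves as it does for a pure power law, which means $kb_k\to H-1/2$. Neither property follows from the definitions, and without an extra hypothesis both statements are false (Theorem~\ref{thm:counter}). They therefore cannot be proved exactly as worded.

The same question has a longer history in prediction theory (see \cite{ibragimov}, \cite{golinskii} and the survey of \cite{BG}). The closest result is due to \cite{IS}. As stated in \citet[Theorem 1.1]{CK}, it gives the exact order $1/n$ when the spectral density is a positive $\frac12$-H\"older function multiplied by finitely many power singularities. For a sufficiently smooth factor, the bound $O(\log(n)/n)$ also follows from the determinant asymptotics of \cite{widom}. Exact constants were found for ARFIMA processes by alternating projections (\cite{inoue}), and for Fractional Gaussian Noise (FGN) by solving a Hilbert boundary value problem (\cite{CK}). We do not recover these constants.

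This paper gives a short proof of the upper bounds. We smooth the reciprocal of the spectral density with a positive kernel, factorise the result, and use the factor as a prediction filter. Jensen's inequality then bounds $\delta_n$ by an explicit integral. Estimating that integral gives $o(1/n)$ when $\sum kb_k^2<\infty$, and $O(1/n)$ when $kb_k\to H-1/2$. Both conclusions are stronger than those of Feutrill and Roughan. The same proof gives the upper bound of Ibragimov and Solev, without requiring the regular factor to be continuous. It consists of Section~\ref{sec:bound} and Theorem~\ref{thm:main}.

Finally, we ask whether anything has been lost. For densities comparable to $|\lambda|^{1-2H}$, with $1/2\le H<1$, we show that our hypothesis is necessary as well as sufficient. We also show that no LRD Gaussian process has $\delta_n=o(1/n)$. The main proof uses neither of these results.

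\section{Background}

Throughout, $\chi=\{X_n\}_{n\in\mathbb Z}$ is a real, centred, stationary Gaussian process with finite entropy rate and autocovariance $\gamma$. For a $2\pi$-periodic function $u$ we write
\[
\av{u}=\frac1{2\pi}\int_{-\pi}^{\pi}u(\lambda)\,d\lambda,\qquad
\hat u(k)=\av{ue^{-ik\lambda}},
\]
and we take norms and convolutions with respect to this average. We also write
\[
\Delta_tu(\lambda)=u(\lambda)-u(\lambda-t),\qquad
T_u(n)=\sum_{|k|\ge n}|\hat u(k)|^2 ,
\]
where always $|t|\le\pi$. Positive constants $c,C$ may change from line to line. They may depend on the process, but not on $n$ or $t$.

\subsection{Long range dependence}

The process has spectral density $f$ if $\gamma(k)=\hat f(k)$ for all $k$. This differs from the other common normalisation by a factor $2\pi$.

\begin{definition}\label{def:lrd}
The process is LRD with Hurst parameter $H\in(1/2,1)$ if $\gamma(k)\sim c_\gamma k^{2H-2}$ as $k\to\infty$, or if it has a spectral density with $f(\lambda)\sim c_f|\lambda|^{1-2H}$ as $\lambda\to0$, where $c_\gamma,c_f>0$. It is SRD if $\sum_k|\gamma(k)|<\infty$.
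\end{definition}

We do not assume that the two LRD conditions are equivalent. Both hold for the ARFIMA$(0,d,0)$ density $|1-e^{i\lambda}|^{-2d}$ with $d=H-1/2$ (\cite{hosking}).

\begin{definition}
The cepstrum coefficients are $b_k=\av{e^{-ik\lambda}\log f}$.
\end{definition}

The Taylor series of $\log(1-z)$ shows that the density $|1-e^{i\lambda}|^{-2d}$ has $b_0=0$, and $b_k=d/|k|$ for $k\ne0$.

\subsection{Entropy rate}

For a stationary process the gap $\delta_n$ decreases to zero (\cite{CT}). For a Gaussian process the conditional entropy equals $\frac12\log(2\pi e\sigma_n^2)$, where $\sigma_n^2$ is the mean square error of the best linear prediction of $X_n$ from $X_1,\ldots,X_{n-1}$. If there is a spectral density, then
\begin{equation}\label{eq:min}
\sigma_n^2=\min\left\{\av{|P(e^{i\lambda})|^2f}:\ P\text{ a polynomial},\ \deg P<n,\ P(0)=1\right\}.
\end{equation}
Allowing complex coefficients does not change the minimum, since the process is real. Kolmogorov's formula $h(\chi)=\frac12\log(2\pi e)+\frac12\av{\log f}$ gives
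\begin{equation}\label{eq:gap}
2\delta_n=\log\sigma_n^2-\av{\log f}.
\end{equation}
These facts are in \cite{GS}. So is the following theorem, which is proved by pairing the roots $z$ and $1/\bar z$ of a polynomial.

\begin{theorem}[Fej\'er--Riesz]\label{thm:FRz}
A strictly positive trigonometric polynomial $q$ of degree less than $n$ can be written as $q=\kappa|P(e^{i\lambda})|^2$. Here $\kappa>0$, and $P$ is a polynomial of degree less than $n$ with $P(0)=1$ and no zeros in $|z|\le1$.
\end{theorem}

Since $\log|P|$ is harmonic on the closed disc and vanishes at $0$, we have $\log\kappa=\av{\log q}$.

We will also use the sums $D_N(t)=\sum_{k=0}^{N-1}e^{ikt}$, which satisfy
\begin{equation}\label{eq:dirichlet}
|D_N(t)|\le\min(N,\pi/|t|),\qquad\text{and}\qquad |D_N(t)|\ge 2N/\pi\ \text{ if } |t|\le\pi/N .
\end{equation}
The next definition lets us treat the bounds $1/n$ and $\log(n)/n$ together.

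\begin{definition}
A rate is a positive sequence $(r_n)_{n\ge1}$ such that $nr_n$ is non-decreasing.
\end{definition}

Examples are $\log(n+1)/n$, and $n^{-\epsilon}$ for $0<\epsilon\le1$. Every rate satisfies $1/n=O(r_n)$.

\section{Mutual Information and Excess Entropy for LRD Processes}

We begin with a lower bound, which shows what rate to aim for and needs no regularity. Let $I_N=I(X_{1-N},\ldots,X_0;X_1,\ldots,X_N)$. The mutual information between past and future is $I_\pf=\lim_NI_N$, and the excess entropy is $E=\sum_n\delta_n$. The chain rule gives
\begin{equation}\label{eq:chain}
I_N=\sum_{n=1}^N(\delta_n-\delta_{n+N}).
\end{equation}
Monotone convergence then yields the known identity $I_\pf=E$ (\cite{CF,DX,FR}).

\begin{theorem}\label{thm:lower}
For every LRD Gaussian process with finite entropy rate, there is $c>0$ such that $\sum_{n\le N}\delta_n\ge I_N\ge c\log N$ for all large $N$. Hence $E=I_\pf=\infty$ and $\limsup_nn\delta_n>0$.
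\end{theorem}

\begin{proof}
Let $S_n=X_1+\cdots+X_n$. Either LRD condition gives, for some $c_0>0$,
\[
\Var S_n\sim c_0n^{2H},\qquad \sup_i|\Cov(X_i,S_n)|\le Cn^{2H-1}.
\]
Under the covariance condition this follows by summation. Under the spectral condition, use $\Var S_n=\av{|D_n|^2f}$ and $|\Cov(X_i,S_n)|\le\av{|D_n|f}$. Frequencies outside a fixed neighbourhood of $0$ contribute $O(1)$. Inside it, substitute $x=n\lambda$ and apply \eqref{eq:dirichlet} and dominated convergence.

For $1\le j\le m=\lfloor\log_2N\rfloor$, put
\[
U_j=2^{-jH}(X_{1-2^j}+\cdots+X_0),\qquad V_j=2^{-jH}S_{2^j}.
\]
The vectors $U$ and $V$ have the same covariance matrix $G$, which is invertible because the entropy rate is finite. We have $|G_{ij}|\le C2^{-(1-H)|i-j|}$, so $\|G\|\le C$ uniformly in $m$. The cross-covariance matrix $M$ has diagonal entries
\[
M_{jj}=2^{-2jH}\left(\tfrac12\Var S_{2^{j+1}}-\Var S_{2^j}\right)\longrightarrow c_0(2^{2H-1}-1)>0 .
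\]
With $W=G^{-1/2}MG^{-1/2}$, the data processing inequality gives, for large $m$,
\[
I_N\ge I(U;V)=-\tfrac12\log\det(\mathrm{Id}-WW^{T})\ge\tfrac12\operatorname{tr}WW^{T}\ge\frac{\sum_jM_{jj}^2}{2\|G\|^2}\ge cm .
\]
The other claims follow from \eqref{eq:chain}.
\end{proof}

\section{A Conditional Entropy Bound for Stationary Gaussian Processes}\label{sec:bound}

In this section we bound $\delta_n$ by an integral and then estimate the integrand. Both steps use the non-negative convex function
\[
\Psi(x)=e^x-1-x ,
\]
which satisfies $\Psi(x)\le x^2e^{|x|}$ and $\Psi(x)\le e^x+|x|$.

\subsection{The main inequality}

\begin{lemma}\label{lem:key}
Suppose the process has spectral density $f$. Let $K\ge0$ be an even trigonometric polynomial of degree less than $n$ with $\av K=1$. Then, for every real integrable $\phi$,
\[
2\delta_n\le\frac1{2\pi}\int_{-\pi}^{\pi}K(t)\,\av{\Psi\big(\log f-\phi(\cdot-t)\big)}\,dt .
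\]
\end{lemma}

\begin{proof}
Put $q=K*e^{-\phi}$. The right side equals $\av{qf}-1-\av{\log f-\phi}$, and we may assume that it is finite. Then $e^{-\phi}$ is integrable, because $\av{qf}=\av{e^{-\phi}(K*f)}$ and $K*f$ is continuous and positive. So $q$ is a strictly positive trigonometric polynomial of degree less than $n$.

Write $q=\kappa|P|^2$ as in Theorem~\ref{thm:FRz}. Jensen's inequality gives $\log q\ge-K*\phi$, and hence $\log\kappa=\av{\log q}\ge-\av\phi$. Using this $P$ in \eqref{eq:min} and \eqref{eq:gap},
\[
2\delta_n\le\log\av{qf}-\log\kappa-\av{\log f}\le\av{qf}-1-\av{\log f-\phi}.\qedhere
\]
\end{proof}

\begin{remark}
With $\phi=\log f$, the lemma bounds $2\delta_n$ by an average of $f(\lambda)/f(\lambda-t)-1$ over shifts $t$, which can be taken of size about $1/n$. Obtaining a trial polynomial from a positive approximation to $1/f$ is a classical device of Szeg\H{o} (see \cite{GS}), and integral conditions on such ratios occur in \cite{freud}. The saving here comes from the Jensen step, which controls the normalising constant $\kappa$ with no error term.
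\end{remark}

\subsection{Estimates of the integrand}

We first treat power singularities, by cutting them off at distance $1/n$.

\begin{lemma}\label{lem:sing}
Let $\rho_j(\lambda)=|e^{i\lambda}-e^{i\lambda_j}|$ for finitely many distinct points $e^{i\lambda_j}$. Let $a_j>-1$ and $A=\sum_j|a_j|$, and put
\[
g=\sum_ja_j\log\rho_j,\qquad g_n=\sum_ja_j\log\max(\rho_j,1/n).
\]
Then $\av{\Psi(g-g_n(\cdot-t))}\le Cn^{-1}(1+n|t|)^{A+2}$ for all large $n$ and all $t$.
\end{lemma}

\begin{proof}
The argument of $\Psi$ is $y+s$, where $y=g-g_n$ and $s=\Delta_tg_n$. Each function $\max(\rho_j,1/n)$ is $1$-Lipschitz and at least $1/n$. Therefore
\[
e^{|s|}\le(1+n|t|)^A,\qquad
\|s\|_2^2\le t^2\|g_n'\|_2^2\le Ct^2\int_{1/n}^\infty\frac{dx}{x^2}=Cnt^2 .
\]
Outside the arcs $\{\rho_j<1/n\}$ we have $y=0$, and $\Psi(s)\le s^2e^{|s|}$ gives the required bound.

On these arcs we use $\Psi(y+s)\le e^{|s|}(e^y+|y|+1)$. For large $n$ the arcs are disjoint, and $e^y=(n\rho_j)^{a_j}$ on the $j$th arc. Since $a_j>-1$, the substitution $x=n(\lambda-\lambda_j)$ shows that $e^y+|y|+1$ has integral $O(1/n)$ over that arc.
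\end{proof}

For a bounded remainder we need only a standard consequence of Parseval's identity.

\begin{lemma}\label{lem:tail}
Let $u\in L^2$ be real or complex, and let $(r_n)$ be a rate. Then $T_u(n)=O(r_n)$ if and only if $\|\Delta_tu\|_2^2\le Cr_n(1+n|t|)^2$ for all $n$ and $t$.
\end{lemma}

\begin{proof}
We have
\[
\|\Delta_tu\|_2^2=\sum_k2(1-\cos kt)|\hat u(k)|^2\le2t^2\sum_{j=1}^{n-1}jT_u(j)+4T_u(n).
\]
This gives the forward implication, since $jr_j\le nr_n$ for $j<n$. For the converse, average over $0\le t\le2/n$. The average of $2(1-\cos kt)$ is at least $1$ when $|k|\ge n$.
\end{proof}

The last estimate allows an unbounded remainder. Its proof is the usual passage from $L^m$ bounds to an exponential bound, as in \cite{trudinger}.

\begin{lemma}\label{lem:exp}
Let $u$ be real and integrable, with $T_u(n)=o(1/n)$. For every $\eta>0$ there is $C_\eta$ such that $\av{\Psi(\Delta_tu)}\le\eta|t|+C_\eta t^2$ for all $t$.
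\end{lemma}

\begin{proof}
Given $\epsilon>0$, subtract a partial Fourier sum $u_0$ so that $v=u-u_0$ satisfies $T_v(n)\le\epsilon^2/n$ for all $n\ge1$. For $j\ge0$, let $v_j$ be the part of $v$ with frequencies $2^j\le|k|<2^{j+1}$. Parseval's identity and the Cauchy--Schwarz inequality give
\[
\|\Delta_tv_j\|_2\le2\epsilon\,2^{-j/2}\min(1,2^j|t|),\qquad
\|\Delta_tv_j\|_\infty\le3\epsilon\min(1,2^j|t|).
\]
For $m\ge2$, apply $\|\cdot\|_m\le\|\cdot\|_2^{2/m}\|\cdot\|_\infty^{1-2/m}$ and sum the geometric series on each side of $2^j|t|=1$. This gives
\[
\|\Delta_tv\|_m\le3\epsilon\sum_j2^{-j/m}\min(1,2^j|t|)\le3\epsilon(4+2m)|t|^{1/m}\le12\epsilon m|t|^{1/m}.
\]
Since $m^m\le e^mm!$, the power series of $\Psi$ gives
\[
\av{\Psi(2\Delta_tv)}\le|t|\sum_{m\ge2}(24e\epsilon)^m\le\eta|t|
\]
once $\epsilon$ is small enough. Also $\Psi(2\Delta_tu_0)\le C_\eta t^2$, because $u_0$ is Lipschitz. Convexity of $\Psi$ completes the proof.
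\end{proof}

\section{Entropy rate convergence for SRD and LRD processes}

\subsection{Convergence rates}

We now insert these estimates into Lemma~\ref{lem:key}.

\begin{theorem}\label{thm:main}
Let a stationary Gaussian process have spectral density
\[
f(\lambda)=e^{\ell(\lambda)}\prod_{j=1}^J|e^{i\lambda}-e^{i\lambda_j}|^{-2d_j},
\]
where $J\ge0$, the points $e^{i\lambda_j}$ are distinct, each $d_j<1/2$, and $\ell$ is real and integrable.
\begin{itemize}
\item[(a)] If $T_\ell(n)=o(1/n)$, then $\delta_n=O(1/n)$. If also $J=0$, then $\delta_n=o(1/n)$.
\item[(b)] If $\ell$ is bounded and $T_\ell(n)=O(r_n)$ for a rate $(r_n)$, then $\delta_n=O(r_n)$.
\end{itemize}
\end{theorem}

\begin{proof}
In case (a), put $r_n=1/n$. Choose $p>1$ such that $a_j=-2pd_j>-1$ for all $j$, and let $1/p+1/p'=1$. In the notation of Lemma~\ref{lem:sing} we have $\log f=g/p+\ell$, and we take $\phi=g_n/p+\ell$. By convexity, for large $n$,
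\begin{align*}
\av{\Psi\big(\log f-\phi(\cdot-t)\big)}
&\le\frac1p\av{\Psi\big(g-g_n(\cdot-t)\big)}+\frac1{p'}\av{\Psi(p'\Delta_t\ell)}\\
&\le Cr_n(1+n|t|)^{A+2}.
\end{align*}
Here the first term is bounded by Lemma~\ref{lem:sing}. In case (a) the second term is at most $C|t|$, by Lemma~\ref{lem:exp} applied to $p'\ell$. In case (b) it is at most $C\|\Delta_t\ell\|_2^2$, and Lemma~\ref{lem:tail} applies.

Fix an integer $m$ with $2m>A+3$ and let $N=\lceil n/m\rceil$. We use the Jackson kernel $K=|D_N|^{2m}/\av{|D_N|^{2m}}$, which has degree $m(N-1)<n$. By \eqref{eq:dirichlet}, $K(t)\le Cn(1+n|t|)^{-2m}$. Lemma~\ref{lem:key} now gives
\[
\delta_n\le Cr_n\int_{-\pi}^{\pi}n(1+n|t|)^{A+2-2m}\,dt\le Cr_n .
\]

If $J=0$ in case (a), take $\phi=\ell$ and $m=2$. Lemmas~\ref{lem:key} and~\ref{lem:exp} give $\delta_n\le C(\eta/n+C_\eta/n^2)$, with $C$ independent of $\eta$. Hence $n\delta_n\to0$.
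\end{proof}

The two bounds of \cite{FR} follow, under the cepstrum conditions used in their argument.

\begin{corollary}\label{cor:srd}
If a stationary Gaussian process has a spectral density with $\log f$ integrable and $\sum_{k\ge1}kb_k^2<\infty$, then $\delta_n=o(1/n)$.
\end{corollary}

\begin{proof}
Take $J=0$ and $\ell=\log f$. Then $nT_\ell(n)\le2\sum_{k\ge n}kb_k^2\to0$.
\end{proof}

\begin{corollary}\label{cor:lrd}
If a stationary Gaussian process has a spectral density with $\log f$ integrable and $kb_k\to H-1/2$, where $1/2<H<1$, then $\delta_n=O(1/n)$. In particular, for all large $n$,
\[
\delta_n\le(1-2H)^2\,\frac{\log n}{n}.
\]
\end{corollary}

\begin{proof}
Write $f=e^\ell|1-e^{i\lambda}|^{-2d}$ with $d=H-1/2$. Then $\hat\ell(k)=b_k-d/|k|=o(1/|k|)$, and so $T_\ell(n)=o(1/n)$.
\end{proof}

The standard models need no calculation of the cepstrum.

\begin{corollary}\label{cor:models}
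We have $\delta_n=O(1/n)$ whenever the function $\ell$ in Theorem~\ref{thm:main} is $\frac12$-H\"older. This includes FGN with $0<H<1$. It also includes ARFIMA$(p,d,q)$ with $|d|<1/2$ and no autoregressive root on the unit circle.
\end{corollary}

\begin{proof}
Since $\|\Delta_t\ell\|_2^2\le C|t|$, Lemma~\ref{lem:tail} gives $T_\ell(n)=O(1/n)$, and part (b) applies. The FGN density (\cite{beran}) is $|1-e^{i\lambda}|^{1-2H}$ multiplied by
\[
c\sum_{j\in\mathbb Z}\left|\frac{2\sin(\lambda/2)}{\lambda+2\pi j}\right|^{2H+1},
\]
which is even, positive and Lipschitz on $[-\pi,\pi]$. For ARFIMA, $\ell$ is smooth once any moving average roots on the unit circle are included in the product.
\end{proof}

\begin{remark}
For an LRD process covered by Corollary~\ref{cor:lrd} or~\ref{cor:models}, Theorem~\ref{thm:lower} shows that $O(1/n)$ cannot be improved to $o(1/n)$. Convergence is therefore slower than in Corollary~\ref{cor:srd}. For the same LRD processes, the block entropy gap
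\[
\frac1nh(X_1,\ldots,X_n)-h(\chi)=\frac1n\sum_{k\le n}\delta_k
\]
has exact order $\log(n)/n$. This accounts for the logarithm in \cite{FR}, whose calculation works with the $n$th root of the covariance determinant.
\end{remark}

\subsection{Necessity of the regularity condition}

Next we show that, when $f$ is comparable to a power law at every frequency, Theorem~\ref{thm:main} misses no case. For $H=1/2$ and power rates, equivalences of this type go back to \cite{ibragimov}.

\begin{theorem}\label{thm:iff}
Let $1/2\le H<1$, and suppose that $c|\lambda|^{1-2H}\le f(\lambda)\le C|\lambda|^{1-2H}$ for $0<|\lambda|\le\pi$. Then, for every rate $(r_n)$,
\[
\delta_n=O(r_n)\quad\text{if and only if}\quad\sum_{k\ge n}b_k^2=O(r_n).
\]
\end{theorem}

\begin{proof}
Write $f=e^\ell|1-e^{i\lambda}|^{-2d}$ with $d=H-1/2$, so that $\ell$ is bounded. Since $b_k=\hat\ell(k)+d/|k|$ for $k\ne0$, the condition on the $b_k$ is equivalent to $T_\ell(n)=O(r_n)$. It is sufficient by Theorem~\ref{thm:main}(b).

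Conversely, suppose that $\delta_n=O(r_n)$, and rescale the process so that $\av\ell=0$. Let $\Lambda(z)=\exp\sum_{k\ge1}\hat\ell(k)z^k$. Then $2\log|\Lambda|$ is the Poisson integral of $\ell$. Hence $\Lambda$ and $1/\Lambda$ are bounded in the disc, and $|\Lambda|^2=e^\ell$ almost everywhere on the circle. Let $P$ attain the minimum in \eqref{eq:min}. The function $F=P(1-z)^{-d}\Lambda$ has square summable Taylor coefficients and $F(0)=1$, so
\[
\|F-1\|_2^2=\sigma_n^2-1=e^{2\delta_n}-1=O(r_n).
\]

The Taylor coefficients $c_k$ of $(1-z)^{-d}$ are non-negative, non-increasing and $O(k^{d-1})$. Put $Q=\sum_{k<n}c_kz^k$ and $R=(1-z)^dQ$. At $z=e^{i\lambda}$ we have $|R|\le C|n\lambda|^d$, while summation by parts gives
\[
|R-1|\le2c_n|1-z|^{d-1}\le C|n\lambda|^{d-1}.
\]
Thus $|R-1|\le C\min(1,|n\lambda|^{d-1})$, and $\|R-1\|_2^2=O(1/n)$ because $d<1/2$. The identity $PQ\Lambda-1=R(F-1)+(R-1)$ now gives
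\[
\|PQ-1/\Lambda\|_2^2=O(r_n).
\]
Since $\deg PQ\le2n-2$ and $r_n\le2\min(r_{2n-1},r_{2n})$, we obtain $T_{1/\Lambda}(n)=O(r_n)$. Finally, $|\Delta_t\ell|\le C|\Delta_t(1/\Lambda)|$, so the two directions of Lemma~\ref{lem:tail} give $T_\ell(n)=O(r_n)$.
\end{proof}

The condition can fail, even for densities that are continuous away from the origin and bounded away from zero.

\begin{theorem}\label{thm:counter}
\begin{itemize}
\item[(a)] There is an SRD Gaussian process, with a positive continuous spectral density, for which $\delta_n$ is not $O(n^{-\epsilon})$ for any $\epsilon>0$.
\item[(b)] For each $H\in(1/2,1)$ there is a Gaussian process with finite entropy rate, satisfying both LRD conditions of Definition~\ref{def:lrd}, for which $\delta_n$ is not $O(\log(n)/n)$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $\log f=\sum_{j\ge1}j^{-2}\cos(2^j\lambda)$. Absolutely convergent Fourier series form a Banach algebra, so $\sum_k|\gamma(k)|<\infty$. However $b_{2^j}^2=j^{-4}/4$, and the claim follows from Theorem~\ref{thm:iff} with $H=1/2$.

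(b) There are signs $\epsilon_k=\pm1$, the Rudin--Shapiro sequence, such that $|\sum_{k=1}^N\epsilon_ke^{ik\lambda}|\le5\sqrt N$ for all $N$ and $\lambda$ (\cite{rudin}). Fix $a$ with $\max(1/2,2-2H)<a<1$. By summation by parts, the series
\[
u(\lambda)=\sum_{k\ge1}\epsilon_kk^{-a}\cos(2k\lambda)
\]
converges uniformly. Let $w=|1-e^{i\lambda}|^{1-2H}$, which is at least $1/2$. Put $f=w+\eta u$, where $\eta>0$ and $\eta\|u\|_\infty\le1/4$. Since $u$ is bounded and $\hat u(k)=o(k^{2H-2})$, the density $f$ inherits both LRD conditions from $w$. Also $\ell=\log(f/w)$ is bounded.

Suppose that $\delta_n=O(r_n)$ with $r_n=\log(n+1)/n$. Then $T_\ell(n)=O(r_n)$ by Theorem~\ref{thm:iff}. Consider
\[
y=|1-e^{i\lambda}|^{3-2H}(e^\ell-1)=2\eta(1-\cos\lambda)u .
\]
The factor $|1-e^{i\lambda}|^{3-2H}$ is Lipschitz, so $|\Delta_ty|\le C(|t|+|\Delta_t\ell|)$. Lemma~\ref{lem:tail} then gives $T_y(n)=O(r_n)$. But $\hat y(2k)=\eta\epsilon_kk^{-a}$ for $k\ge1$, so $T_y(n)\ge cn^{1-2a}$. This is a contradiction, because $a<1$.
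\end{proof}

\section{Conclusion}

We have bounded the gap between the conditional entropy and the entropy rate of a Gaussian process by using one trial predictor, built from a smoothed reciprocal of the spectral density. This proves the bounds of Feutrill and Roughan under the cepstrum conditions on which their argument relies, and sharpens them to $o(1/n)$ in the SRD case and $O(1/n)$ in the LRD case.

Some such condition is unavoidable. Long range dependence alone forces the excess entropy to diverge at least logarithmically, but it does not force the upper bound $O(\log(n)/n)$. For densities comparable to $|\lambda|^{1-2H}$, that bound holds exactly when the tail $\sum_{k\ge n}b_k^2$ obeys it too.

\end{document}
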